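\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{On the Informativeness of Measurements Needed to Track\\ a Random Walk in a Known Random Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which random walks can be tracked from arbitrarily weak measurements. The walk moves on $\Z^d$ with bounded steps and non-singular covariance. Each measurement has one of two densities, according to the label of the current site in a known map of independent fair labels. If the walk has zero drift, or if $d\le2$, we prove that any two distinct densities keep every moment of the Bayesian filter's error, averaged over the map, bounded for all time. In the remaining case of non-zero drift and $d\ge3$, the error at time $N$ is of order $\sqrt N$ whenever the relative entropy between the densities is small enough. In a Gaussian example with $d\ge3$, every sufficiently small non-zero drift creates a positive and finite informativeness threshold.
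\end{abstract}

\section{Introduction}
Locating a moving object by comparing its noisy measurements with a stored map is a basic filtering problem, which arises in robot localization \cite{Fox} and terrain navigation \cite{Bergman}. On an unbounded map the signal is not ergodic. Its prior spreads without limit, and only the measurements can stop the posterior from doing the same. Ford, James and Molloy \cite{FJM} studied the simplest non-ergodic model, namely Shiryaev's change detection problem with densities $b^1,b^2$ and a geometric prior of parameter $\rho$. They reported that the no change posterior can collapse, although no change has occurred, when the relative entropy satisfies $D(b^1\|b^2)<\log(1/(1-\rho))$. They also predicted similar behaviour in other non-ergodic filters with weak measurements. This paper decides when such a threshold exists for a correctly specified random walk, with the two densities assigned to the sites of $\Z^d$ by a known random map.

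Existing theory does not settle the question. General results on the long-run behaviour of filters assume either an ergodic signal \cite{vH09} or a sensor that approximately locates the state by itself \cite{vH08,GLM}. Work on random walks in random scenery asks whether the map can be distinguished or reconstructed. It covers, for example, noiseless records on $\Z$ and $\Z^2$ \cite{BK}, planar maps with many labels \cite{LM}, and records on $\Z$ with a small error probability \cite{MR}. The closest tracking model is the planted directed polymer, in which a fresh noisy image of the whole lattice arrives at each step \cite{ACHZ,KL,MN}. In that model the dimension is decisive: every non-zero signal is detectable when $d\le2$, and weak signals are undetectable when $d\ge3$ \cite{ACHZ,Bolthausen,Lacoin}.

The main contribution of this paper is a complete classification for walks with bounded steps and non-singular covariance in a map of independent fair labels (Theorem \ref{thm:main}). The answer differs from the one suggested by the polymer, because a walk without drift has no threshold in any dimension. With errors averaged over the map, the specific contributions are:
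\begin{enumerate}[label=(\roman*)]
\item Proving that, if the drift is zero or $d\le2$, all moments of the filter error are bounded in time for every pair of distinct densities.
\item Proving that, if the drift is non-zero and $d\ge3$, a sufficiently small relative entropy makes the posterior probability of the true state tend to zero and the mean square error grow linearly.
\item Showing in a Gaussian example with $d\ge3$ that the resulting threshold is positive and finite for small non-zero drift, and vanishes with the drift.
\end{enumerate}

The principal new step is Lemma \ref{lem:centred}. It shows that a small planted part of the map lets the observer read a much larger amount of information from the rest. It uses the low cost of confining a centred walk, which is familiar from \cite{DV}, and it reads words along straight stretches of the path, as in the scenery literature \cite{BK,LM}. Building a long-run conclusion from rare stretches of high likelihood is similar in spirit to \cite{JL}. For walks with drift we adapt Lacoin's quadratic statistic \cite{Lacoin}, the second moment method of \cite{Bolthausen}, and the regeneration times of \cite{SZ}.

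\section{The Map-Based Tracking Problem and Optimal Filter}\label{sec:problem}
Let $p$ be a probability distribution on $\Z^d$ with finite support and non-singular covariance matrix. Its mean $v$ is the \emph{drift}, and the integer $r\ge1$ bounds the Euclidean length of its steps. Let $X_k$ be the random walk with step distribution $p$ and $X_0=0$, and let $p_k$ be the distribution of $X_k$. We write $B(x,R)$ for a closed Euclidean ball in $\Z^d$ and $e_1$ for the first unit vector.

The \emph{map} $\xi=(\xi(x))_{x\in\Z^d}$ consists of independent uniform labels in $\{-1,1\}$, and is independent of the walk. Given the walk and the map, the measurements $y_1,y_2,\ldots$ are independent. The density of $y_k$ is $b^1$ if $\xi(X_k)=1$ and $b^2$ otherwise. The symbols $P$ and $E$ include the average over the map, while $P^\xi$ and $E^\xi$ are conditional on it.

The observer knows the map. The optimal filter is $\hat X_N^x=P^\xi(X_N=x\mid y_{[1,N]})$, where $y_{[1,N]}=(y_1,\ldots,y_N)$. For $q\ge1$ we measure its error by
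\[
\mathcal E_N(q)=E\sum_x \hat X_N^x\,|x-X_N|^q .
\]
An \emph{estimator} $\hat x$ is any function of $\xi$ and $y_{[1,N]}$. A sample from the filter has the same conditional law as $X_N$, so every estimator satisfies
\begin{equation}\label{eq:est}
\mathcal E_N(q)\le 2^q\,E|\hat x-X_N|^q .
\end{equation}
Also, $\mathcal E_N(2)$ is twice the minimum mean square error.

\begin{defn}[Lock]
The filter is \emph{locked} if $\sup_N\mathcal E_N(2)<\infty$.
\end{defn}

The counterpart of the geometric prior's rate in \cite{FJM} is
\[
\kappa=-\log\inf_{\theta\in\R^d}\sum_xp(x)e^{\langle\theta,x\rangle}.
\]
We have $p_k(0)\le e^{-\kappa k}$, and $\kappa>0$ exactly when $v\ne0$. For the left-to-right chain with $p(0)=1-\rho$ and $p(1)=\rho$, this rate is $\log(1/(1-\rho))$.

Let $\epsilon=\frac12\int|b^1-b^2|$. The densities are \emph{distinct} if $\epsilon>0$. In that case we put $S=\{b^1>b^2\}$, $\beta=\epsilon/2$ and $z_k=\one\{y_k\in S\}-\frac12\int_S(b^1+b^2)$. Then
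\begin{equation}\label{eq:z}
|z_k|\le1,\qquad E[z_k\mid X,\xi]=\beta\,\xi(X_k).
\end{equation}

We call $p$ \emph{aperiodic} if the differences between points of its support generate $\Z^d$. We use the following consequences of the lattice local limit theorem \cite[Ch.~5]{BR}. For all $k\ge1$, and for every coordinate $X_k^{(i)}$,
\begin{equation}\label{eq:upper}
\sup_xp_k(x)\le Ck^{-d/2},\qquad \sup_{l\in\Z}P(X_k^{(i)}=l)\le Ck^{-1/2}.
\end{equation}
If $p$ is aperiodic, then for each $C'$ there is a $c>0$ such that, for all large $k$,
\begin{equation}\label{eq:lower}
p_k(x)\ge ck^{-d/2}\quad\text{whenever }|x-kv|\le C'\sqrt k .
\end{equation}
The positive constants $c$ and $C$ may change from line to line.

\section{The Persistence of Lock Under Weak Measurements}\label{sec:lock}
Throughout this section $p$ is aperiodic and the densities are distinct. We first reduce lock to the existence of a finite test. The test may rarely succeed at the true location, provided that it succeeds far more rarely at a false one.

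\begin{defn}[Landmark]\label{def:landmark}
A \emph{landmark} consists of a finitely supported distribution $\mu$ on $\Z^d$, a duration $t$, a set $\mathcal T\subseteq\{1,\ldots,t\}$ of active times, a finite set $\Lambda\subset\Z^d$, a shift $w\in\Z^d$, and an event $A$. The sets $\Lambda+iw$, $i\ge0$, must be disjoint, and $A$ must be determined by $(y_k)_{k\in\mathcal T}$ and the labels in $\Lambda$. The landmark has \emph{order} $K$ if, for some $\alpha\in(0,1/2]$:
\begin{enumerate}[label=(\alph*)]
\item for every fixed value of the measurements, the probability of $A$ over the map is at most $\alpha^K$;
\item when $X_0$ is drawn from $\mu$ independently of the map, we have for all $x$
\[
P\big(A,\ X_k\in\Lambda\text{ for all }k\in\mathcal T,\ X_t=x+w\big)\ge\alpha\mu(x).
\]
\end{enumerate}
\end{defn}

\begin{lem}[Landmarks bound the error]\label{lem:track}
Let $q\ge1$. If there is a landmark of order $K>7(q+d+1)$, then $\sup_N\mathcal E_N(q)<\infty$.
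\end{lem}

\begin{proof}
For a large integer $u$ put $n=\lfloor u/\log(1/\alpha)\rfloor$. For $0\le i<n$, let $A_i$ be the event $A$ applied to the measurements after time $it$ and to the map $\xi(\cdot+iw)$. These events are conditionally independent given any path whose $i$th group of active positions lies in $\Lambda+iw$ for every $i$. Hence (b) and the Markov property give $P(\bigcap_iA_i)\ge\alpha^n\ge e^{-u}$ when $X_0\sim\mu$. The same bound then holds for some starting point $x_0$ in the support of $\mu$.

Say that $(k,x)$ \emph{passes at level $u$} if $\bigcap_iA_i$ holds for the measurements after time $k$ and the map $\xi(\cdot+x-x_0)$. There is an integer $R\le Cu$ such that this test consults only labels in $B(x,R)$, and the walk stays in $B(X_k,R)$ during the $nt$ steps tested. The pair $(k,X_k)$ passes with probability at least $e^{-u}$. If $|x'|>2R$, the labels consulted for $(k,X_k+x')$ are independent of the measurements tested. By (a), that pair passes with probability at most $\alpha^{Kn}\le Ce^{-Ku}$.

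Put $t_u=\lceil e^{7u}\rceil$, fix $N\ge t_u$, and let $I_u=\{N-t_u,\ldots,N-nt\}$. Let $G_u$ be the event that
\begin{itemize}
\item some pair $(k,X_k)$ with $k\in I_u$ passes, and
\item no pair $(k,x)$ with $k\in I_u$ and $2R<|x-X_k|\le8rt_{u+1}$ passes.
\end{itemize}
The second requirement fails with probability at most $Ct_u^{d+1}e^{-Ku}$.

For the first requirement, take $H=\lceil e^{2u}\rceil$ trial times with spacing $nt+\lceil C_1(HR)^2\rceil$. These fit in $I_u$ when $u$ is large. Call a trial fresh if its starting position is farther than $2R$ from those of all earlier trials. This holds if the first coordinate avoids a set of at most $H(4R+1)$ values. By \eqref{eq:upper}, with $C_1$ large, each trial is fresh with probability at least $1/2$ given the path up to the end of the previous trial. A fresh trial uses no label or measurement used by an earlier fresh trial. It therefore passes with probability at least $e^{-u}$, given the path up to its start and the outcomes of the earlier fresh trials. So the first requirement fails with probability at most $(1-e^{-u}/2)^H$. Altogether, for $u\ge u_0$,
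\begin{equation}\label{eq:Gu}
P(G_u^c)\le Ce^{(7(d+1)-K)u}.
\end{equation}

We now define an estimator. Start with $\hat x=0$, and let $u$ decrease from the largest value with $t_u\le N$ down to $u_0$. At level $u$, look for a passing pair $(k,x)$ with $k\in I_u$ and $|x-\hat x|\le4rt_{u+1}$. If there is one, replace $\hat x$ by $x$.

Suppose that $|\hat x-X_N|\le3rt_{u+1}$ before level $u$, as is true at the first level. On $G_u$ the search succeeds, and the chosen pair satisfies $|x-X_k|\le2R$. The new error is then at most $2R+rt_u\le3rt_u$. Thus, if every $G_u$ holds, or if $N<t_{u_0}$, the final error is at most $3rt_{u_0}$. If instead $u$ is the largest level at which $G_u$ fails, the final error is at most $3rt_{u+1}+4r\sum_{u'\le u}t_{u'+1}\le Ct_u$. By \eqref{eq:Gu},
\[
E|\hat x-X_N|^q\le C+C\sum_{u\ge u_0}e^{(7(q+d+1)-K)u}<\infty ,
\]
uniformly in $N$. The result follows from \eqref{eq:est}.
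\end{proof}

We next construct landmarks for a centred walk. We plant many small beacons in the map, each of which occasionally identifies itself through the measurements. We also require the walk to return repeatedly to the origin. Since there is no drift, each return costs only a polynomial factor in probability. The measurements that follow the identifications then reveal many statistics of the unplanted map around each beacon. A false location is far less likely to match these statistics than the beacons and returns are to occur by chance.

\begin{lem}[Zero drift]\label{lem:centred}
If $v=0$, then landmarks of arbitrarily large order exist in every dimension.
\end{lem}

\begin{proof}
\emph{Step 1: scales.} We shall fix a large integer $\lambda$, then a large even integer $J$, and then let $n\to\infty$. Constants may depend on $\lambda$ and $J$, but exponents written $O(1)$ depend only on $p$ and $\beta$. Put
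\[
\tau=n^6,\qquad a=n^{15},\qquad j=2\lceil\log_2(na^d)\rceil+1 .
\]
Let $\mathcal W$ be the set of palindromes in $\{-1,1\}^{j-1}$. Its size $W=2^{(j-1)/2}$ lies between $na^d$ and $2na^d$. Put
\[
s=(2W^3n^{32})^2,\qquad L=ns,\qquad \ell=3Ln^\lambda,\qquad M=n^{\lambda d}.
\]
Then $W$, $s$ and $L$ are $n^{O(1)}$, and $\ell^d=Mn^{O(1)}$. Let $x_1,\ldots,x_M$ be the points of $3L\Z^d\cap[1,\ell]^d$, and let $\Lambda=B(0,3r\ell^2)$. The balls $B(x_i,L)$ are disjoint subsets of $\Lambda$.

\emph{Step 2: beacons.} Choose lists $(\theta_{i,1},\ldots,\theta_{i,J})$, for $1\le i\le M$, with entries in $\{1/n,2/n,\ldots,1\}$. We require that, for $i\ne i'$, at most $J/2$ positions of list $i$ hold a value that occurs in list $i'$. Independent uniform entries violate this with probability at most $M^22^J(J/n)^{J/2}$. So such lists exist when $J>4\lambda d$ and $n$ is large.

\emph{Beacon} $i$ is the union of the cubes $x_i+lae_1+[0,a)^d$, $1\le l\le J$. Put $h(x)=\theta_{i,l}$ on the $l$th cube of beacon $i$, and $h(x)=0$ outside the beacons. Let $Q$ be the law under which the labels are independent and $\xi(x)$ has mean $h(x)$. As laws of the map,
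\begin{equation}\label{eq:tilt}
P\ge2^{-Ja^dM}Q .
\end{equation}

A \emph{stage} consists of $a^2$ waiting steps followed by $\tau$ steps over which $z_k/\beta$ is averaged. Its \emph{reading} is this average rounded to the nearest multiple of $1/n$. The stage is \emph{correct} if the reading equals $h(x)$, where $x$ is the position at the end of the wait. Let $f(x)$ be the probability under $P^\xi$ of an incorrect reading, given this position.

Suppose that $h$ is constant on $B(x,r\tau)$, and that the map has law $Q$. Given the path, the $\tau$ variables $z_k$ have mean $\beta h(x)$, and two of them are independent when they come from different sites. By \eqref{eq:upper}, their average has variance at most $\tau^{-2}\sum_{k,k'}P(X_k=X_{k'})\le C\tau^{-1/2}$. Chebyshev's inequality gives $E_Qf(x)\le C/n$. From any starting point at most one beacon is within reach during a stage. So, again by \eqref{eq:upper}, the wait ends within $r\tau$ of a face of a cube with probability at most $C\tau/a$. The probability $\bar f(x)=\sum_{x'}p_{a^2}(x'-x)f(x')$ that a stage started at $x$ is incorrect therefore satisfies $E_Q\bar f(x)\le C/n$.

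Changing the label at $u$ changes $\bar f(x)$ by at most $c_u=P(x+X_{a^2}\in B(u,r\tau))$. Moreover,
\[
\sum_uc_u^2\le\max_uc_u\sum_uc_u\le C\tau^{2d}a^{-d}=Cn^{-3d}.
\]
The bounded differences inequality \cite{McD} gives
\[
Q\big(\bar f(x)>E_Q\bar f(x)+1/n\big)\le\exp\Big(-2n^{-2}\Big/\sum_uc_u^2\Big)\le e^{-cn}.
\]
The size of $\Lambda$ is polynomial in $n$. Hence, for a suitable $C_0$, with $Q$-probability tending to one we have $\bar f\le C_0/n$ throughout $\Lambda$. We call such a map \emph{good}.

A \emph{call of $i$} is a sequence of $J$ consecutive stages with readings $\theta_{i,1},\ldots,\theta_{i,J}$. It lasts $t_*=J(a^2+\tau)$ steps. Put $B_i=B(x_i,n^{31})$. For a good map, and starting points $x$ with $B(x,rt_*)\subseteq\Lambda$, we claim that
\begin{equation}\label{eq:call}
P^\xi(\text{call of }i\mid\text{start at }x)\ \
\begin{cases}
\ge c&\text{if }x=x_i,\\
\le(C_0/n)^{J/2}&\text{if }x\notin B_i .
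\end{cases}
\end{equation}
For the first bound, require the $l$th wait to end in the $l$th cube and the $l$th stage to be correct. By \eqref{eq:lower}, each stage in turn does so with probability at least $c-C_0/n$. For the second bound, the walk cannot reach beacon $i$, and at most one other beacon is within reach of $x$. So there is a fixed set of $J/2$ stages whose required readings are not values of $h$ within reach. All these stages must be incorrect, and the Markov property gives the bound.

\emph{Step 3: the test.} For $\omega\in\mathcal W$ define
\[
g_\omega(k)=\frac{z_kz_{k+j}}{\beta^2}\prod_{l=1}^{j-1}\frac{1+\omega_lz_{k+l}/\beta}{2}.
\]
Then $|g_\omega(k)|\le\beta^{-j-1}=n^{O(1)}$. By \eqref{eq:z}, its conditional mean given the walk and the map is
\begin{equation}\label{eq:word}
\xi(X_k)\,\xi(X_{k+j})\,\one\{\xi(X_{k+l})=\omega_l\text{ for }0<l<j\}.
\end{equation}
Write $g(k)\in\R^{\mathcal W}$ for the vector of these statistics, and put $\phi(x)=E^\xi[g(k)\mid X_k=x]$.

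A \emph{run} consists of $3\ell^2$ steps from the origin, together with their measurements. For one run put
\[
S_i=\sum_{\ell^2<k\le2\ell^2}\one\{\text{a call of $i$ starts at time }k\}\;g(k+t_*+s).
\]
Let $S_i^\circ$ be the same sum restricted to times with $X_k\in B_i$. By the Markov property, its mean under $P^\xi$ is
\begin{equation}\label{eq:V}
V_i=\sum_{x,x'}\nu_i(x)\,p_s(x'-x)\,\phi(x'),
\end{equation}
where
\[
\nu_i(x)=\sum_{\ell^2<k\le2\ell^2}P^\xi\big(X_k\in B_i,\ \text{a call of $i$ starts at time }k,\ X_{k+t_*}=x\big).
\]
These quantities are defined for every map. The measure $\nu_i$ is supported in $B(x_i,2n^{31})$ and depends only on the labels there. The vector $V_i$ depends only on the labels in $B(x_i,L)$. Write $|\nu_i|$ for the total mass of $\nu_i$.

Let $e_*$ be a step of maximal Euclidean length in the support of $p$, and put
\[
\eta=n^{-2}\ell^{2-d}s^{-d/2}p(e_*)^j=\ell^{2-d}n^{-O(1)}.
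\]
Given the measurements from $M$ runs, let $\bar S_i$ be the average of $S_i$ over the runs. Say that $i$ \emph{matches} if
\[
|\nu_i|\ge\ell^{2-d}/n\qquad\text{and}\qquad|\bar S_i-V_i|\le\eta .
\]
Let $A$ be the event that at least $M/2$ indices match. To complete the landmark, take $\mu=\delta_0$ and $w=7r\ell^2e_1$. Its time interval consists of $M$ active periods of $3\ell^2$ steps, which serve as the runs. Each is followed by a pause of $\ell^4$ steps.

\emph{Step 4: the true location.} Fix a good map, and first consider $M$ independent runs. By \eqref{eq:lower} and \eqref{eq:call}, we have $|\nu_i|\ge c\ell^{2-d}$ for all $i$. By \eqref{eq:upper},
\[
E^\xi|S_i^\circ|^2\le n^{O(1)}\sum_{k,k'}P(X_k\in B_i,\,X_{k'}\in B_i)
\le n^{O(1)}\ell^{2-d}\sum_{l=0}^{\ell^2}(1+l)^{-1/2}\le n^{O(1)}\ell^{3-d}.
\]
So the average of $S_i^\circ$ over the runs is farther than $\eta$ from $V_i$ with probability at most
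\[
\frac{n^{O(1)}\ell^{3-d}}{M\eta^2}=\frac{n^{O(1)}}{\ell}.
\]
We fix $\lambda$ so that this tends to zero. By \eqref{eq:call}, the probability that $S_i\ne S_i^\circ$ in some run is at most $M\ell^2(C_0/n)^{J/2}$. We fix $J>4\lambda d$ so that this also tends to zero. The expected fraction of indices that fail to match then tends to zero, uniformly over good maps. Hence, with the map drawn from $Q$ and the runs independent given the map, $A$ has probability at least $1/2$.

For the actual walk, require each pause to end at the origin, except for the last, which must end at $w$. By \eqref{eq:lower} and $v=0$, each requirement has probability at least $c\ell^{-2d}$, wherever in $\Lambda$ the preceding run ended. Together with \eqref{eq:tilt}, this shows that the probability in Definition \ref{def:landmark}(b) is at least
\begin{equation}\label{eq:alpha}
\tfrac12\,2^{-Ja^dM}(c\ell^{-2d})^M\ge\exp(-C_2MW/n)=:\alpha .
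\end{equation}

\emph{Step 5: a false location.} Now fix arbitrary measurements, and let the labels be fair. The vectors $\bar S_i$ are fixed, so different indices match independently. We bound the probability that $i$ matches.

Consider the $2W^3$ segments
\[
\{u,u+e_*,\ldots,u+je_*\},\qquad u=x_i+ln^{32}e_1,\quad1\le l\le2W^3 .
\]
They lie outside $B(x_i,2n^{31})$, and no path of $j$ steps meets two of them. Except with probability $W(1-W^{-2})^{2W^3}\le We^{-2W}$, every $\omega\in\mathcal W$ is the sequence of interior labels of some segment. In that case choose the first such segment for each $\omega$. Condition on all labels except the endpoint labels $\zeta_\omega,\zeta'_\omega$ of the chosen segments, which remain independent and fair. This conditioning fixes $\nu_i$, and we may assume that $|\nu_i|\ge\ell^{2-d}/n$.

Let $\delta_\omega$ denote the coordinate vectors of $\R^{\mathcal W}$. We claim that there are fixed vectors $V^0,F_\omega,F'_\omega$ and numbers $c_\omega>2\eta$ such that
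\begin{equation}\label{eq:expand}
V_i=V^0+\sum_{\omega\in\mathcal W}\big(\zeta_\omega F_\omega+\zeta'_\omega F'_\omega+\zeta_\omega\zeta'_\omega\,c_\omega\delta_\omega\big).
\end{equation}
Indeed, \eqref{eq:V} is a weighted sum of the vectors \eqref{eq:word} over paths of $j$ steps, and each path meets at most one segment. Since $e_*$ has maximal length, a path that visits both endpoints of a segment must traverse that segment directly, in one direction or the other. Since $\omega$ is a palindrome, the vector \eqref{eq:word} for such a path is $\zeta_\omega\zeta'_\omega\delta_\omega$. This gives the form of \eqref{eq:expand}. Finally, if $u$ is the first point of the segment, then \eqref{eq:lower} gives
\[
c_\omega\ge p(e_*)^j\sum_x\nu_i(x)p_s(u-x)\ge cn\eta>2\eta .
\]

Choose words $\omega(1),\ldots,\omega(\lceil W/6\rceil)$ recursively as follows. Let $\Pi_l$ be the orthogonal projection onto the complement of the span of $F_\omega$, $F'_\omega$ and $\delta_\omega$ over the first $l-1$ chosen words. Its rank is at least $W/2$, so $\sum_\omega|\Pi_l\delta_\omega|^2\ge W/2$. We can therefore choose $\omega(l)$ with $|\Pi_l\delta_{\omega(l)}|^2\ge1/2$, and this word is necessarily new. Condition also on the endpoint labels of all unchosen words.

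The vector $Y_l=\Pi_l(V_i-\bar S_i)$ does not depend on the endpoint labels of $\omega(1),\ldots,\omega(l-1)$. Fix those of $\omega(l+1),\omega(l+2),\ldots$. The average of $\zeta_{\omega(l)}\zeta'_{\omega(l)}Y_l$ over the four remaining sign choices is $c_{\omega(l)}\Pi_l\delta_{\omega(l)}$, whose norm exceeds $\eta$. So at least one of the four choices gives $|Y_l|>\eta$. A match requires $|Y_l|\le\eta$ for every $l$. Revealing the endpoint labels in decreasing order of $l$, we obtain
\[
P(i\text{ matches})\le We^{-2W}+(3/4)^{W/6}\le e^{-W/25}.
\]
Consequently $A$ has probability at most $2^Me^{-MW/50}\le e^{-MW/100}$. Comparing with \eqref{eq:alpha}, the landmark has order $n/(100C_2)$. Since $n$ can be arbitrarily large, this proves the lemma.
\end{proof}

With a drift, the returns in Step 4 become exponentially unlikely. In low dimensions a single pass through the map is enough.

\begin{lem}[Low dimensions]\label{lem:low}
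If $v\ne0$ and $d\le2$, then landmarks of arbitrarily large order exist.
\end{lem}

\begin{proof}
Let $n$ be a large perfect square, and draw $X_0$ from the uniform distribution $\mu$ on $\{1,\ldots,\sqrt n\}^d$. Sums over $j,k$ range over the pairs with $1\le j$ and $j+\sqrt n\le k\le n$. Put $a_{jk}(x,x')=P(X_j=x,X_k=x')$ for $x\ne x'$, and $a_{jk}(x,x)=0$. Define
\begin{gather*}
T(x,x')=\sum_{j,k}a_{jk}(x,x')z_jz_k,\qquad U=\sum_{x,x'}T(x,x')\xi(x)\xi(x'),\\
V=\sum_{x,x'}T(x,x')^2,\qquad \Sigma=\sum_{j,k}\sum_{x,x'}a_{jk}(x,x')^2 .
\end{gather*}
The Chebyshev and Cauchy--Schwarz inequalities give $\sum_xP(X_j=x)^2\ge cn^{-d/2}$ and $\sum_xp_l(x)^2\ge cl^{-d/2}$. The omitted diagonal terms are negligible, since $p_l(0)\le e^{-\kappa l}$. As $d\le2$, it follows that
\[
\Sigma\ge cn^{1-d/2}\sum_{\sqrt n\le l\le n/2}l^{-d/2}\ge c\log n .
\]
Every product of labels has non-negative mean. So \eqref{eq:z} gives
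\[
E[z_jz_k\xi(x)\xi(x')\mid X]\ge\beta^2\one\{X_j=x,X_k=x'\},
\]
and therefore $EU\ge\beta^2\Sigma$.

We next show that $EV\le C\Sigma$. Except on an event of probability at most $n^2e^{-\kappa\sqrt n}$, no pair $(j,k)$ in our range has $X_j=X_k$. Outside that event, $E[z_jz_kz_{j'}z_{k'}\mid X]$ vanishes unless $\{X_j,X_k\}=\{X_{j'},X_{k'}\}$. For a given $(j,k)$ there are at most $2L_jL_k$ such pairs $(j',k')$, where $L_j$ is the total number of visits to the site $X_j$. The walk and its time reversal are transient, so $EL_j^2\le C$. Using $aa'\le(a^2+a'^2)/2$ outside the exceptional event, and Cauchy--Schwarz on it, we get
\[
E\,T(x,x')^2\le\big(C+n^4e^{-\kappa\sqrt n}\big)\sum_{j,k}a_{jk}(x,x')^2 .
\]
Summing over $x$ and $x'$ proves the claim.

Let $Z=U^+/\sqrt V$, with $Z=0$ when $V=0$. Cauchy--Schwarz gives $EZ^2\ge(EU)^2/EV\ge c\log n$. Hence, for any $\lambda_0$ and all large $n$, some integer $\lambda\ge\lambda_0$ satisfies $P(Z>\lambda)\ge\lambda^{-3}$. Otherwise $EZ^2$ would be bounded in terms of $\lambda_0$ alone. Take $A=\{Z>\lambda\}$, $\mathcal T=\{1,\ldots,n\}$ and $\Lambda=B(0,2rn)$.

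For fixed measurements, $U$ is a polynomial of degree two in fair signs, with second moment at most $2V$. Any such polynomial that is not identically zero satisfies $P(|U|\ge u\|U\|_2)\le\exp(-u/e)$ for $u\ge2e$ \cite[Theorem 9.23]{OD}. So, for $\lambda\ge8$, the probability of $A$ over the map is at most $e^{-\lambda/4}$.

By Chebyshev's inequality, $P(|X_n-nv|>\lambda^2\sqrt n)\le C\lambda^{-4}$. When $\lambda_0$ is large, $A$ and $|X_n-nv|\le\lambda^2\sqrt n$ therefore hold together with probability at least $\lambda^{-3}/2$. Let $t=(1+\lambda^4)n$, and let $w$ be a lattice point nearest to $tv$. The sets $\Lambda+iw$ are disjoint when $\lambda_0$ is large. Applying \eqref{eq:lower} to the last $\lambda^4n$ steps gives Definition \ref{def:landmark}(b) with $\alpha=c\lambda^{-3-2d}$. The order is thus at least $c\lambda/\log\lambda$, which can be made arbitrarily large.
\end{proof}

\section{The Emergence of an Informativeness Threshold}
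In the remaining case, weak measurements are insufficient for every estimator. Aperiodicity is not assumed in this section.

\begin{lem}[Drift in three or more dimensions]\label{lem:lost}
Suppose that $v\ne0$ and $d\ge3$. There are $\epsilon_0>0$ and $C$, depending only on $p$, such that if $\epsilon\le\epsilon_0$ then every estimator satisfies
\[
P(|\hat x-X_N|\le R)\le C\Big(\frac{R+1}{\sqrt N}\Big)^{d/4}\qquad\text{for all }N\ge1,\ R\ge0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: regeneration.} Put $H_k=\langle X_k,v\rangle$. Call $k\ge1$ a regeneration time if $H_j<H_k\le H_l$ whenever $j<k\le l$. Such times are found by waiting for a strict record of $H$ and asking whether $H$ ever falls below it. Each attempt succeeds with probability $P(\inf_kH_k\ge0)>0$. After a failure we wait for the next strict record and try again.

The duration of a failed attempt has an exponential tail. Indeed, measure time and height from the start of the attempt, and fix a small $\delta>0$. A duration greater than $n$ requires either a first fall after time $\delta n$, or $H_n\le\delta nr|v|$. Both events have exponentially small probability by Hoeffding's inequality. The strong Markov property now gives the usual regeneration structure (cf.\ \cite{SZ}). The pieces of increments between regeneration times are independent, they are identically distributed after the first, and their durations have exponential moments.

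Retain each regeneration time independently with probability $1/2$, and call the retained times $\sigma_1<\sigma_2<\cdots$, with $\sigma_0=0$. \emph{Block} $i$ consists of the times $\sigma_{i-1}\le k<\sigma_i$. Its \emph{shape} is the sequence of increments from $\sigma_{i-1}$ to $\sigma_i$. The blocks have the independence and moment properties just described. Every site of one block has a smaller height than every site of a later block.

The possible pairs (duration, displacement) of block $2$ are closed under addition, because of the thinning. They also span $\R^{d+1}$. Otherwise the law of large numbers would give a $\theta\ne0$ for which $\langle\theta,X_k-kv\rangle$ is constant along $\sigma_1,\sigma_2,\ldots$. This quantity would then be $O(\log k)$ almost surely, contradicting the central limit theorem. Take $d+1$ linearly independent pairs, and multiply them by positive integers so that they have a common duration $n_0$. Given that a block after the first has duration $n_0$, its displacement has non-singular covariance.

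\emph{Step 2: a better informed observer.} Assume that $\epsilon\le1/2$. We can write $b^i=(1-\epsilon)b^0+\epsilon\tilde b^i$, where $b^0=\min(b^1,b^2)/(1-\epsilon)$ and the $\tilde b^i$ are densities. \emph{Mark} each time independently with probability $\epsilon$. An observer who sees the marks, and sees $\xi(X_k)$ at the marked times $k\le N$, can simulate $y_{[1,N]}$. It suffices to prove the bound for this observer. We also give the observer the $\sigma$-field $\mathcal G$ generated by all marks, all block durations, the shape of the first block, and the shapes of all blocks that contain a mark.

Given $\mathcal G$, the other shapes are independent, and each has its original law conditioned on its duration. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G$, independent of the map. Then $\Delta_i=X_{\sigma_i}-X'_{\sigma_i}$ is a random walk with $\Delta_1=0$.

Each block after the first is unmarked and has duration $n_0$ with probability bounded below, uniformly in $\epsilon\le1/2$. Except with exponentially small probability, there are at least $ci$ such blocks among the first $i$, and at least $cN$ that end before time $N$. Apply \eqref{eq:upper} to the sum of their displacements, conditionally on everything else. This gives
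\begin{equation}\label{eq:spread}
P(\Delta_i=0)\le Ci^{-d/2},\qquad P(|X_N-X'_N|\le2R)\le C(R+1)^dN^{-d/2}.
\end{equation}
Since $d\ge3$, the first bound is summable. Hence $\Delta$ returns to zero with probability at most $1-c_0$, where $c_0>0$ does not depend on $\epsilon$.

\emph{Step 3: a second moment.} Order $\Z^d$ by height, breaking ties lexicographically. Let $u_1,\ldots,u_J$ be the distinct sites occupied by $X$ at marked times up to $N$, and let $u'_1,\ldots,u'_J$ be the corresponding sites of $X'$. Within a marked block, $X'$ is a translate of $X$. Different blocks are ordered by height in both walks. So $J$ and the pattern of repeated sites are $\mathcal G$-measurable, and $u_l\mapsto u'_l$ is an order-preserving injection.

The only cycles of an order-preserving injection are its fixed points. Let $F$ be their number. The other $J-F$ edges $\{u_l,u'_l\}$ form a forest, so
\begin{equation}\label{eq:forest}
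P\big(\xi(u_l)=\xi(u'_l)\text{ for all }l\mid\mathcal G,X,X'\big)=2^{F-J}.
\end{equation}
For $\omega\in\{-1,1\}^J$, let $\hat x(\omega)$ be the estimate made on seeing the labels $\omega$. Any auxiliary randomness of the observer may be held fixed. Put
\[
\chi(\omega)=P\big(\xi(u_l)=\omega_l\text{ for all }l,\ |X_N-\hat x(\omega)|\le R\mid\mathcal G,\xi\big).
\]
Cauchy--Schwarz and \eqref{eq:forest} give
\begin{align*}
P(|\hat x-X_N|\le R)^2&\le E\Big[2^J\sum_\omega\chi(\omega)^2\Big]
\le E\big[2^F\one\{|X_N-X'_N|\le2R\}\big]\\
&\le(E4^F)^{1/2}\,P(|X_N-X'_N|\le2R)^{1/2}.
\end{align*}
In view of \eqref{eq:spread}, it remains to bound $E4^F$ uniformly in $N$.

Let $M_i$ be the number of marks in block $i$. Then $F\le M_1+\sum_{i\ge2}M_i\one\{\Delta_{i-1}=0\}$. Because the durations have exponential moments,
\[
E4^{M_i}=E(1+3\epsilon)^{\sigma_i-\sigma_{i-1}}\longrightarrow1\qquad\text{as }\epsilon\to0 .
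\]
Choose $\epsilon_0\le1/2$ so that these expectations are at most $1+c_0/2$. Then
\[
E\big[4^{M_2}\one\{\Delta\text{ returns to }0\}\big]\le(E4^{M_2}-1)+(1-c_0)\le1-c_0/2 .
\]
Decomposing at the successive returns of $\Delta$ gives
\[
E4^F\le(1+c_0/2)^2\sum_{l\ge0}(1-c_0/2)^l<\infty ,
\]
which completes the proof.
\end{proof}

We can now state the classification.

\begin{thm}[Which walks need informative measurements]\label{thm:main}
Consider a random walk on $\Z^d$ with bounded steps, non-singular covariance and drift $v$, in a known map of independent fair labels.
\begin{enumerate}[label=(\roman*)]
\item If $v=0$ or $d\le2$, then for every pair of distinct densities and every $q\ge1$,
\[
\sup_N\mathcal E_N(q)<\infty\qquad\text{and}\qquad\inf_NE\,\hat X_N^{X_N}>0 .
\]
\item If $v\ne0$ and $d\ge3$, there is a $D_0>0$, depending only on $p$, such that $D(b^1\|b^2)\le D_0$ implies
\[
\liminf_{N\to\infty}\frac{\mathcal E_N(2)}{N}>0\qquad\text{and}\qquad E\max_x\hat X_N^x\le CN^{-d/8}.
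\]
\end{enumerate}
In particular, the filter is locked for every pair of distinct densities if and only if $v=0$ or $d\le2$.
\end{thm}

\begin{proof}
For aperiodic $p$, the moment bound in (i) follows from Lemmas \ref{lem:track}, \ref{lem:centred} and \ref{lem:low}. In general, let $\Gamma$ be the lattice generated by the differences between points of the support of $p$. It has finite index $k_0$ in $\Z^d$, because the covariance is non-singular. The sampled walk $(X_{k_0k})_{k\ge0}$ lies in $\Gamma\cong\Z^d$ and is aperiodic there. Its drift vanishes exactly when $v$ does. We apply the aperiodic result using only the measurements at these times. Between sampling times the walk moves at most $rk_0$, so \eqref{eq:est} gives the moment bound for all $N$.

By Markov's inequality, there is an $R$ independent of $N$ such that the filter gives expected mass at least $1/2$ to the ball of radius $R$ about its mean. Cauchy--Schwarz then gives $E\hat X_N^{X_N}=E\sum_x(\hat X_N^x)^2\ge c$.

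For (ii), take $D_0=2\epsilon_0^2$. Pinsker's inequality gives $\epsilon\le\epsilon_0$, so Lemma \ref{lem:lost} applies. The first claim follows on taking $\hat x$ to be the posterior mean and $R$ a small multiple of $\sqrt N$. The second follows on taking $\hat x$ to be the posterior mode and $R=0$.
\end{proof}

Since $\mathcal E_N(2)\le CN$ even without measurements, part (ii) says that weak measurements improve the mean square error by at most a constant factor. The theorem also identifies the role of the prior rate. A threshold exists exactly when $\kappa>0$ and $d\ge3$. When $\kappa=0$, the walk lingers in one region often enough for arbitrarily weak evidence about the map to accumulate. The left-to-right chain has $\kappa=\log(1/(1-\rho))>0$ but is one dimensional, so its filter is locked for all distinct densities. This is consistent with \cite{FJM}, where the collapse is seen along the atypical path on which the state never moves.

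\section{Example: Map-Based Tracking With Gaussian Densities}
\begin{prop}\label{prop:gauss}
Let $b^1$ and $b^2$ be unit variance Gaussian densities with means $0$ and $m>0$. For each step distribution $p$ as in Section \ref{sec:problem}, there is an $m_c(p)\in[0,\infty]$ such that the filter is locked for $m>m_c(p)$ and is not locked for $m<m_c(p)$. Further:
\begin{enumerate}[label=(\roman*)]
\item $m_c(p)=0$ if and only if $v=0$ or $d\le2$;
\item if $p^0$ is such a step distribution with zero drift, then $m_c(p)\to0$ as $p\to p^0$ among distributions with the same support.
\end{enumerate}
\end{prop}

\begin{proof}
For $0<\theta<1$, multiply each measurement by $\theta$ and add independent centred Gaussian noise of variance $1-\theta^2$. This turns the model with mean $m$ into the model with mean $\theta m$. So the minimum mean square error is non-increasing in $m$, and $m_c(p)$ exists. Part (i) follows from Theorem \ref{thm:main}, because $D(b^1\|b^2)=m^2/2$.

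For (ii), fix $m>0$. By sampling as in the proof of Theorem \ref{thm:main}, we may assume that the common support is aperiodic. Fix $K>7(d+3)$. Lemma \ref{lem:centred} provides a landmark of order $2K$ for $p^0$, with some parameter $\alpha$. We keep its event $A$ unchanged while $p$ varies, so the probability in Definition \ref{def:landmark}(a) does not change. The finitely many relevant probabilities in (b) are polynomials in the entries of $p$. Hence, for $p$ close to $p^0$, condition (b) holds with $\alpha^2$ in place of $\alpha$. The landmark then has order $K$, and Lemma \ref{lem:track} gives $m_c(p)\le m$.
\end{proof}

\paragraph*{Illustration:}
Consider the nearest neighbour walk on $\Z^3$ with $p(\pm e_1)=(1\pm\delta)/6$, and probability $1/6$ for each of the other four steps. At $\delta=0$ the filter is locked for every $m>0$. For every sufficiently small $\delta>0$, Proposition \ref{prop:gauss} gives $0<m_c<\infty$. Thus a drift that is known exactly, and is as small as we please, creates an interval of mean shifts for which the filter error is unbounded. The corresponding walk on $\Z^2$ is locked for all $m>0$ and all $\delta\in[0,1)$.

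\section{Discussion}
Informativeness thresholds of the kind anticipated in \cite{FJM} do occur in correctly specified non-ergodic filters. However, neither non-ergodicity nor transience is enough to produce one. In the model studied here, a threshold requires both a positive prior rate $\kappa$ and at least three dimensions.

The bounds are averaged over the map, and the proof of lock relies on very rare events. The resulting constants are enormous for weak measurements, so the theorem does not promise useful accuracy over practical time horizons. We have not determined the true size of the error in that regime, or the value of $m_c$ when it is positive. We also do not know whether the mean square error grows linearly for every $m<m_c$, since Theorem \ref{thm:main} proves this only for sufficiently small $m$.

\end{document}
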